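# Tree depth provably decides whether boosting overfits

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistical theory of boosting recommends small trees and early stopping. Simulations suggest otherwise: when boosting continues long past zero training error on noisy labels, stumps overfit while larger trees often do not. We prove that this behavior reflects a sharp phase transition. Consider $n\asymp d^\ell$ samples with $d$ independent continuous features, labels generated by a tree and flipped at a constant rate, and ensembles of decision trees of fixed depth $q$. If $q>\ell$, every ensemble with nearly maximal margin is Bayes consistent, although it fits every flipped label. In this case we also determine the maximal margin, including its leading constant. If $q\le\ell$, every ensemble within a constant factor of the maximal margin is inconsistent. Both results apply to AdaBoost with exact tree search and no stopping, the first with a vanishing learning rate.

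## 1 Introduction

Consistency proofs for AdaBoost stop the algorithm before it fits the noise (Jiang, 2004; Bartlett & Traskin, 2007). By the same reasoning, the base trees should be no larger than the Bayes rule requires. Mease & Wyner (2008) challenged both recommendations. In their simulations, stumps overfit more than larger trees even when the Bayes rule is additive. Wyner et al. (2017) conjectured that boosting large trees succeeds because averaging confines the effect of wrong labels to a negligible region, so that no stopping is needed.

The theory of benign overfitting does not yet explain these observations. With a small learning rate, AdaBoost approaches the maximal $\ell_1$-margin, and maximizing this margin can be consistent for Gaussian features (Stojanovic et al., 2022). However, decision trees are strongly dependent, share sub-trees, and have data-dependent thresholds. In their study of $\ell_2$-boosting, Su et al. (2026) name the step from fixed random designs to adaptive trees as an open problem.

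In this paper, we determine which depths make maximum-margin boosting harmless when $n\asymp d^\ell$. In particular,

- for $q>\ell$, we prove that all nearly optimal ensembles are consistent, and we compute the maximal margin (Theorem 1);
- for $q\le \ell$, we prove that all ensembles within a constant factor of the maximal margin are inconsistent (Theorem 2);
- we transfer both statements to every sufficiently late iterate of AdaBoost (Corollary 1).

The required depth is thus set by the sample size and can far exceed that of the target. With $n=d^3$ samples and a single stump as the target, depths one to three overfit, and every fixed depth from four on is consistent.

## 2 Related work

We discuss three lines of work and indicate which techniques we borrow.

**Boosting with noisy labels.** Margin bounds go back to Schapire et al. (1998); see Høgsgaard (2026) for a recent bound. They control the test error through the margin, but do not identify it with a positive Bayes risk. Wyner et al. (2017) argue that boosted stumps are inconsistent in fixed dimension, with a lower bound that decays exponentially in $d$. To our knowledge, no earlier result proves consistency of interpolating maximum-margin ensembles of fixed-depth trees or locates a depth threshold.

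**Interpolation with the $\ell_1$-norm.** Liang & Sur (2022) analyze maximum $\ell_1$-margin classification in the proportional regime, where the excess risk does not vanish. Wang et al. (2022), Stojanovic et al. (2022), and Kur & Pathak (2026) study vanishing excess risk for Gaussian features. The distribution matters: Barzilai & Shamir (2026) show that minimum $\ell_1$-norm regression can fail even for independent Rademacher features.

**Gaussian comparison and universality.** Our positive result follows the scheme of Koehler et al. (2021): bound the optimal norm, then control all interpolators of that norm. Theorem 3 combines the Moreau envelope argument of Zhou et al. (2022) with a free-energy comparison in the spirit of Montanari & Saeed (2022). Such comparisons need approximately Gaussian predictions, which tree ensembles do not have in general. Our main step shows that a nearly maximal margin forces Gaussianity, up to a component of small entropy.

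## 3 Theoretical results

### 3.1 Setting

Fix an integer $q\ge1$, an exponent $\ell>0$, and a noise level $\eta\in(0,1/2)$. Let $d\to\infty$ with $n\asymp d^\ell$. A *tree* is a $\{\pm1\}$-valued decision tree of depth at most $q$, with splits $x_j\le t$ at arbitrary thresholds. It uses at most $J=2^q-1$ coordinates.

The samples $(x_i,y_i)$ are i.i.d. The input $x$ is uniform on $[0,1]^d$. The label is $h^\star(x)$, flipped independently with probability $\eta$, where $h^\star$ is any tree. By monotone transformations, this covers all independent continuous features. We write
$$f^\star=\mathbb E[y\mid x]=(1-2\eta)h^\star,\qquad \sigma^2=4\eta(1-\eta).$$

An *ensemble* is a finite sum $f=\sum_k a_kh_k$ of trees. Its weight, margin, and risk are
$$\mathrm{wt}(f)=\sum_k|a_k|,\qquad \mathrm{mar}(f)=\frac{\min_i y_if(x_i)}{\mathrm{wt}(f)},\qquad \mathrm{Risk}(f)=\Pr(yf(x)\le0).$$
The Bayes risk is $\eta$. Let $\gamma_n$ be the maximal margin. It is almost surely positive, since stumps on one coordinate can fit any labels. We write "whp" for "with probability tending to one".

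### 3.2 Main result

For $c\in L^2([0,1]^J)$ and $U\subseteq[J]$, let $c_U=\mathbb E[c\mid x_U]$. Define
$$w=\sup\Big\{\langle h,c\rangle:\ h\text{ a tree on }[0,1]^J,\ \ \|c_U\|_2^2\le(|U|-\ell)_+\ \text{ for all }U\subseteq[J]\Big\}.\tag{1}$$
For $q>\ell$ we have $\sqrt{q-\ell}\le w\le\sqrt{J-\ell}$. The lower bound takes $h$ to be a product of $q$ median splits and $c=\sqrt{q-\ell}\,h$.

**Theorem 1 (Deep trees).** *Let $q>\ell$. Then*
$$\gamma_n=(1+o_P(1))\,\frac w\sigma\sqrt{\frac{2\log d}{n}}.$$
*Moreover, for every $\alpha>0$ there is $\varepsilon>0$ such that the following holds whp. Every ensemble with $\mathrm{mar}(f)\ge(1-\varepsilon)\gamma_n$, scaled so that $\min_iy_if(x_i)=1$, satisfies*
$$\mathbb E_x|f(x)-f^\star(x)|\le\alpha\qquad\text{and}\qquad\mathrm{Risk}(f)\le\eta+\alpha .$$

Thus the scaled vote has the wrong sign at every flipped training point, yet it estimates the conditional mean of the label at a fresh point.

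**Theorem 2 (Shallow trees).** *Let $q\le\ell$. For all $\theta\in(0,1]$ and $p>0$ there is $c>0$ such that, for large $n$ and with probability at least $1-p$, every ensemble with $\mathrm{mar}(f)\ge\theta\gamma_n$ has $\mathrm{Risk}(f)\ge\eta+c$.*

**Phase transition for AdaBoost.** In round $t$, AdaBoost with learning rate $\nu\in(0,1]$ selects a tree of maximal weighted correlation $r_t$ with the labels. It adds this tree with coefficient $\nu\operatorname{artanh}r_t$. Let $f_T$ be the ensemble after $T$ rounds, and let $T_0=4\log n/(\nu\gamma_n)^2$.

**Corollary 1.** *Whp, every $f_T$ with $T\ge T_0$ has zero training error. If $q>\ell$ and $\nu\to0$, then $\sup_{T\ge T_0}\mathrm{Risk}(f_T)\to\eta$ in probability. If $q\le\ell$, then for any choice of $\nu$, the quantity $\inf_{T\ge T_0}\mathrm{Risk}(f_T)-\eta$ is bounded away from zero in probability.*

See Appendix D for the proof.

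**Two ways to fit noise.** When $q>\ell$, there are far more interactions of order $q$ than samples. The ensemble fits the noise by selecting among them, and the selected interactions nearly cancel at a fresh point. When $q\le\ell$, there is no such surplus and the ensemble must also tune thresholds. The resulting fluctuations do not vanish.

## 4 Proof of the main result

Section 4.1 states a general bound for asymptotically Gaussian classes. Sections 4.2 and 4.3 derive the two theorems from lemmas that we prove in the appendix.

**Notation.** We write $P$ and $P_n$ for population and sample averages. Constants $c,C$ may depend on $q,\ell,\eta$ and the constants in $n\asymp d^\ell$. The symbol $\Lambda$ denotes a power of $\log n$ that may change between occurrences. An ensemble *fits* if $y_if(x_i)\ge1$ for all $i$, so $1/\gamma_n$ is the least weight of a fitting ensemble.

Let $D=\lceil10\log_2(nd)\rceil$. Whp, no two samples share a dyadic interval of length $2^{-D}$ in any coordinate. We can then move every threshold to an endpoint of its interval without changing any training prediction. This moves an ensemble of weight $O(n)$ by $o(1)$ in $L^2(P)$. It therefore suffices to control *grid ensembles*, which use only these polynomially many trees.

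### 4.1 A bound for asymptotically Gaussian classes

Define the loss $\psi(f)=\min\{1,(1-yf(x))_+\}$ and the deviation
$$\mathrm{dev}(f)=\mathbb E\min\{(f-f^\star)^2,4\eta^2\}.$$
Let $\zeta$ be the centered Gaussian process with $\mathbb E\,\zeta(z)\zeta(z')=\langle z,z'\rangle_{L^2(P)}$.

**Theorem 3.** *Fix $\delta,W>0$. Let $\mathcal G_n,\mathcal Z_n$ be deterministic finite families of functions of $x$ such that:*

1. *$\log|\mathcal G_n|\le\delta^2n$, $\ \log|\mathcal Z_n|=O(n)$, and $\max_{z\in\mathcal Z_n}\|z\|_2=O(1)$.*
2. *For every fixed $k$, if the Gram matrix of $z^1,\dots,z^k\in\mathcal Z_n$ converges along a subsequence, then $(z^j(x))_{j\le k}$ converges along it to the centered Gaussian law with that covariance.*
3. *Whp, $\max_{z\in\mathcal Z_n}|\zeta(z)|\le W\sqrt n$.*

*Then whp, for all $g\in\mathcal G_n$ and $z\in\mathcal Z_n$,*
$$\mathrm{dev}(g+z)\le W^2-\sigma^2+4P_n\psi(g+z)+5\delta .$$

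See Appendix A for the proof. No independence between $g(x)$ and $z(x)$ is assumed.

### 4.2 Proof of Theorem 1

Let $q>\ell$ and $M=(\sigma/w)\sqrt{n/(2\log d)}$. Appendix B proves the next three lemmas.

**Step 1: A fitting ensemble of optimal weight.**

**Lemma 1.** *For every $\varepsilon>0$, whp some ensemble of weight at most $(1+\varepsilon)M$ fits.*

**Step 2: The structure of all such ensembles.**

**Lemma 2 (Tails).** *Whp, every fitting grid ensemble of weight at most $2M$ satisfies $P(|f|\ge T)\le C\log T/T^2$ for all $T\ge2$.*

**Lemma 3 (Decomposition).** *Let $\delta>0$ be small and $\varepsilon=\delta^4$. There are families that satisfy the assumptions of Theorem 3, with $C\delta$ in place of $\delta$ and $W=(1+C\varepsilon)\sigma$, such that the following holds whp. Every fitting grid ensemble $f$ of weight at most $(1+\varepsilon)M$ has weight at least $(1-C\varepsilon)M$, and lies within $C\delta$ of some $g+z$ in both $L^2(P)$ and $L^2(P_n)$.*

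**Step 3: Completing the proof.** Lemmas 1 and 3 give $\gamma_nM\to1$ in probability. Hence, whp, every $f$ with $\mathrm{mar}(f)\ge(1-\varepsilon/3)\gamma_n$ and $\min_iy_if(x_i)=1$ has weight at most $(1+\varepsilon)M$.

Take $g+z$ from Lemma 3. Since $P_n\psi(f)=0$, and both $\psi$ and $\mathrm{dev}$ are Lipschitz, Theorem 3 yields $\mathrm{dev}(f)\le C\delta$. By Lemma 2 these functions are uniformly integrable, so $\mathbb E|f-f^\star|$ tends to zero with $\delta$. Finally,
$$\mathrm{Risk}(f)-\eta\le P(h^\star f\le0)\le \frac{\mathbb E|f-f^\star|}{1-2\eta}.\qquad\square$$

### 4.3 Proof of Theorem 2

Let $q\le\ell$. Let $\mathcal B$ be the absolutely convex hull of the indicators of boxes in $[0,1]^q$. Let $E(s)$ be the logarithm of the least number of sets of $L^2$-diameter at most one that cover $s\mathcal B$. For $s\ge1$, put
$$e(s)=\sup_{1\le s'\le s}E(s')/s'\ \ge\ \log 2 .$$
The exact order of $E$ is tied to the small ball problem for the Brownian sheet (Blei et al., 2007). We avoid that problem by expressing both of our bounds through $e$. Appendix C proves the next three lemmas.

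**Step 1: Regularity of the entropy.**

**Lemma 4.** *For all $\lambda,s\ge1$, we have $e(\lambda s)\le C\sqrt\lambda\,e(s)$.*

Since $n/d^q$ is bounded below, we can therefore choose $\bar s\ge1$ with $\bar s\,e(\bar s)\asymp n/d^q$.

**Step 2: Weight and error at this scale.**

**Lemma 5.** *We have $1/\gamma_n=O_P(d^{q/2}\bar s)$.*

**Lemma 6.** *For every $C_1$ there is $c>0$ such that, whp, every fitting grid ensemble of weight at most $C_1d^{q/2}\bar s$ satisfies $P(h^\star f\le-1/4)\ge c$.*

**Step 3: Completing the proof.** Scale $f$ so that $\min_iy_if(x_i)=1$. By Lemma 5, for a suitable $C_1=C_1(\theta,p)$, all ensembles with $\mathrm{mar}(f)\ge\theta\gamma_n$ meet the weight bound of Lemma 6 with probability at least $1-p/2$. Passing to the grid and back gives $P(h^\star f<0)\ge c-o(1)$. The theorem follows from $\mathrm{Risk}(f)-\eta\ge(1-2\eta)P(h^\star f<0)$. $\square$

## 5 Summary and outlook

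With $n\asymp d^\ell$ samples, maximum-margin boosting of depth-$q$ trees is consistent under random label flips exactly when $q>\ell$. In this model, deep enough trees therefore remove the need for early stopping, as Wyner et al. (2017) anticipated.

Our analysis assumes independent features, a constant flip rate, and exact search over trees. The consistency result gives no rate and requires a vanishing learning rate. Greedily grown trees, and learning rate one in the regime $q>\ell$, are not covered.

## A Proof of Theorem 3

For a function $g$, let $X=\max_z\{\mathrm{dev}(g+z)-4P_n\psi(g+z)\}$. McDiarmid's inequality gives $\Pr(X>\mathbb EX+4\delta)\le e^{-2\delta^2n}$. By a union bound over $\mathcal G_n$, it suffices to prove $\limsup\mathbb EX\le W^2-\sigma^2$ for every sequence $g=g_n$.

Pass to a subsequence that attains the limit superior. Fix a large $\beta$ and a polynomial, of degree $R$ say, that approximates the logarithm within one on $[e^{-4\beta},1]$. Then fix a small $\alpha>0$.

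**Separating $z$ from $g$.** For a subspace $L\subset L^2(P)$, decompose $z=z^L+z^\perp$ orthogonally. Set $\hat z=z^L(x)+\zeta(z^\perp)$, with $\zeta$ independent of $(x,y)$. We claim that, along a further subsequence, there are subspaces $L$ of fixed dimension such that
$$\Big|\mathbb E\prod_{j\le r}e^{-4\beta\psi(g+z_j)}-\mathbb E\prod_{j\le r}e^{-4\beta\psi(g+\hat z_j)}\Big|\le\alpha,\qquad|\mathrm{dev}(g+z_1)-\mathrm{dev}(g+\hat z_1)|\le\alpha\tag{2}$$
for all large $n$, all $r\le R$, and all $z_1,\dots,z_r\in\mathcal Z_n$.

The integrands are bounded and Lipschitz in $g$. They are constant in $g$ on each half-line beyond $\pm(2+\max_j|z_j|)$. Since the $z_j$ and $\hat z_j$ are bounded in $L^2$, we may replace $g$ by a clipped and rounded version $\bar g$, changing each expectation by at most $\alpha/4$. The variable $\omega=(y,h^\star(x),\bar g(x))$ then takes values in a fixed finite set $\Omega$.

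Consider all subsequences and finite tuples from $\mathcal Z_n$ along which the Gram matrix and the joint law with $\omega$ converge. To a limit $(\omega,Z)$, assign the number $\sum_{a\in\Omega}\mathbb E\Pr(\omega=a\mid Z)^2\le1$. Choose a subsequence and tuple for which this number is within $\alpha_1^2$ of its supremum. Drop redundant entries so that $Z$ has nonsingular covariance, and let $L$ be the span of the tuple.

Adjoin any $z_1,\dots,z_r$ and pass to a further limit $(\omega,Z,Z')$. By near-maximality,
$$\sum_a\mathbb E\big(\Pr(\omega=a\mid Z,Z')-\Pr(\omega=a\mid Z)\big)^2\le\alpha_1^2 .$$
So the limit law is within $\sqrt{|\Omega|}\,\alpha_1$ in total variation of the law in which $\omega$ and $Z'$ are independent given $Z$. Because $(Z,Z')$ is Gaussian, the latter is the limit obtained with $\hat z_j$ in place of $z_j$. For small $\alpha_1$, no sequence of tuples can therefore violate (2) infinitely often.

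**Replacing the samples.** The quantity
$$\frac1{\beta n}\log\sum_z\exp\big(\beta n\,\mathrm{dev}(g+z)-4\beta nP_n\psi(g+z)\big)$$
differs from $X$ by $O(1/\beta)$. For $i=1,\dots,n$ in turn, replace $z(x_i)$ by $z^L(x_i)+\zeta_i(z^\perp)$, with independent copies $\zeta_i$ of $\zeta$.

Sample $i$ enters only through $(\beta n)^{-1}\log\langle e^{-4\beta\psi}\rangle$. Here $\langle\cdot\rangle$ is an average over $z$ with weights that depend only on the other samples. Replace the logarithm by the polynomial. Each power of $\langle\cdot\rangle$ is an average over tuples, so (2) applies. For small $\alpha$, each replacement changes the expectation by at most $3/(\beta n)$. Hence
$$\mathbb EX\le\mathbb E\hat X+O(1/\beta)+\alpha,\qquad \hat X=\max_z\{\mathrm{dev}(g+\hat z)-4P_n\psi(g+\hat z)\}.$$

**The Gaussian problem.** We use the following form of Gordon's theorem (Gordon, 1985; Thrampoulidis et al., 2015). Let $\Gamma\in\mathbb R^{n\times k}$, $N\in\mathbb R^n$, and $N'\in\mathbb R^k$ have independent standard normal entries. For every closed set $\mathcal T\subset\mathbb R^k\times\mathbb R^n$,
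$$\Pr\big(\exists(u,v)\in\mathcal T:\Gamma u=v\big)\le2\Pr\Big(\inf_{(u,v)\in\mathcal T}\big\{\big\|\,\|u\|N-v\big\|-N'\!\cdot u\big\}\le0\Big).$$
Condition on the $(x_i,y_i)$. Let $\mathcal T$ consist of the pairs $(z^\perp,v)$ for which the objective in $\hat X$, with $v_i$ in place of $\zeta_i(z^\perp)$, is at least $W^2-\sigma^2+\alpha$.

Since $\max_z|\zeta(z^L)|=O_P(1)$, the event on the right implies, up to probability $o(1)$, that $\big\|\,\|z^\perp\|N-v\big\|^2\le(W^2+o(1))n$ for some pair in $\mathcal T$.

Let $m(y,a)=\min\{4,(1-ya)_+^2\}$. For all real $a,a'$,
$$m(y,a)\le(a-a')^2+4\min\{1,(1-ya')_+\}.$$
With $a_i=g(x_i)+z^L(x_i)+\|z^\perp\|N_i$, such a pair therefore satisfies
$$\frac1n\sum_im(y_i,a_i)\le\sigma^2+\mathrm{dev}(g+\hat z)-\alpha+o(1).\tag{3}$$

On the other hand, $\mathbb E[m(y,a)\mid x]$ equals $\sigma^2+(a-f^\star(x))^2$ for $|a|\le1$. Otherwise it is at least $4\eta=\sigma^2+4\eta^2$. So the left side of (3) has mean at least $\sigma^2+\mathrm{dev}(g+\hat z)$. The law of large numbers holds uniformly, because $m$ is bounded and Lipschitz and $(z^L,\|z^\perp\|)$ ranges over a bounded set of fixed dimension.

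Thus (3) has vanishing probability, and $\hat X\le W^2-\sigma^2+\alpha$ whp. Since $\hat X$ is bounded, letting $\alpha\to0$ and $\beta\to\infty$ finishes the proof. $\square$

## B Deep trees

Throughout, $\xi=y-f^\star(x)$. Then $\mathbb E[\xi\mid x]=0$, $\ \mathbb E[\xi^2\mid x]=\mathbb E[\xi y]=\sigma^2$, and $\xi y>0$.

### B.1 Proof of Lemma 1

Choose $h,c$ in (1) with $w'=\langle h,c\rangle\ge w/(1+\varepsilon/2)$. By averaging $c$ over a fine grid and shrinking it slightly, we may assume that $c$ is bounded and that, for some $\alpha>0$,
$$\|c_U\|_2^2\le|U|-\ell-3\alpha\qquad\text{whenever }|U|>\ell .$$
Let $h=\sum_Sh_S$ be the Hoeffding decomposition and $h^>=\sum_{|S|>\ell}h_S$. Since $c_U=0$ for $|U|\le\ell$, we have $\langle h^>,c\rangle=w'$.

Condition on the labels and on the coordinates used by $h^\star$. This fixes the $\xi_i$, and we may assume $\sum_i\xi_i^2=(\sigma^2+o(1))n$. Put $t=(2\log d/\sum_i\xi_i^2)^{1/2}$. Split half of the remaining coordinates into $J$ groups of size $m\asymp d$. A tuple $a\in[m]^J$ selects one coordinate from each group. Below, $\alpha'>0$ is a constant that may decrease from line to line.

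**Weights.** We use a truncated second moment argument. Let $\chi(u)=\min\{1,(1-u)_+\}$ and
$$L_{a,U}=\prod_i\big(1+t\xi_ic_U(x_{i,a})\big),\qquad \omega_a=L_{a,[J]}\prod_{|U|>\ell}\chi\big(\log L_{a,U}-(\|c_U\|_2^2+\alpha)\log d\big).$$
Under the probability density $L_{a,[J]}$, the samples are independent. Under this density, $\log L_{a,U}$ is a sum of terms of size $O(t)$, with mean $\|c_U\|_2^2\log d+o(1)$. By Hoeffding's inequality, all arguments of $\chi$ are below $-1$ except with probability $O(d^{-\alpha'})$. Hence $\mathbb E\omega_a=1-O(d^{-\alpha'})$.

The conditional mean of $L_{a,[J]}$ given the data columns $a_U$ is $L_{a,U}$. If $a$ and $a'$ agree exactly on $U$, their weights are conditionally independent given these columns. Therefore
$$\mathbb E\,\omega_a\omega_{a'}\le\begin{cases}1&|U|\le\ell,\\ 3d^{|U|-\ell-2\alpha}&|U|>\ell.\end{cases}\tag{4}$$

**Training predictions.** Fix $i$ and let $Y_a=\omega_ah^>(x_{i,a})$. A superscript $(i)$ indicates that sample $i$ is omitted from all products. Since $\chi$ is Lipschitz,
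$$\omega_a=\big(1+t\xi_ic(x_{i,a})\big)\big(\omega_a^{(i)}+e_a\big),\qquad |e_a|= O(t)\,L^{(i)}_{a,[J]}.$$
Moreover, $e_a=0$ if all arguments of $\chi$ in $\omega_a^{(i)}$ are below $-1$. It follows that $\mathbb EY_a=t\xi_iw'+O(td^{-\alpha'})$.

For $|U|\le\ell$ we have $\mathbb E[h^>\mid x_U]=0$, so the conditional mean of $Y_a$ given the columns $a_U$ is $O(t)$. For tuples that agree exactly on $U$, the covariance of $Y_a$ and $Y_{a'}$ is thus

- zero if $U=\emptyset$;
- $O(t^2)$ if $1\le|U|\le\ell$;
- $O(d^{|U|-\ell-2\alpha})$ if $|U|>\ell$, by (4).

Such pairs form a fraction at most $m^{-|U|}$ of all pairs. Since $t^2\gtrsim d^{-\ell}$, the function $F^+=(tw')^{-1}\operatorname{avg}_a\omega_ah^>(x_a)$ satisfies $\mathbb E(F^+(x_i)-\xi_i)^2=O(d^{-\alpha'})$.

**Total weight.** Repeat the construction with $(-h,-c)$ to obtain $\omega_a^-$ and $F^-$. Then
$$F=\frac{F^++F^-}2=\frac1{2tw'}\operatorname{avg}_a(\omega_a-\omega_a^-)\Big(h(x_a)-\sum_{|S|\le\ell}h_S(x_a)\Big).$$
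For $|S|\le\ell$, average $\omega_a$ over the tuples with a given $a_S$. By (4), this average has second moment at most $1+O(1/d)+O(d^{|S|-\ell-2\alpha})$. It therefore tends to one in $L^2$, and the same holds for $\omega_a^-$.

Each $h_S$ is an ensemble of bounded weight, because conditional expectations of a tree are averages of trees. So the terms with $h_S$ have total weight $o_P(1/t)$. The terms with $h$ have weight at most $(1+o_P(1))/(tw')\le(1+\varepsilon/2+o_P(1))M$.

**Removing the residual.** The vector $r_i=y_i-f^\star(x_i)-F(x_i)$ has $\|r\|^2=O_P(nd^{-\alpha'})$. Take a fresh block of $\asymp d$ coordinates. Let $\chi_A$ range over the $p\asymp d^q$ products of $q$ median splits in this block, each of which is a tree. Add the ensemble
$$\frac1p\sum_A\Big(\sum_ir_i\chi_A(x_i)\Big)\chi_A.$$
Its expected weight is at most $\|r\|=o_P(M)$. By orthogonality, the new residual has expected squared norm at most $(n/p)\|r\|^2$. Since $q>\ell$, a bounded number of such rounds gives $\|r\|=o_P(1)$. Dividing the ensemble by $1-\|r\|_\infty$ makes it fit. $\square$

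### B.2 Proof of Lemma 2

We use the sampling argument of Schapire et al. (1998). It suffices to treat powers of two $T\le2M$.

Write $f$ as the mean of $2M$ times a random grid tree or zero. Let $\tilde f$ be the average of $K=\lceil CM^2\log T/T^2\rceil$ independent copies. At every $x$, we have $|\tilde f-f|\le T/2$ with probability at least $1-T^{-2}$.

There are $d^{CK}$ possible averages. By the multiplicative Chernoff bound, whp all of them satisfy, for all $T$,
$$P(y\tilde f\le-T/2)\le2P_n(y\tilde f\le-T/2)+CK\log d/n .$$
Averaging over $\tilde f$ gives $P(yf\le-T)\le C\log T/T^2$. Finally, $P(yf\le-T)\ge\eta P(|f|\ge T)$. $\square$

### B.3 Proof of Lemma 3

Fix an integer $b$ with $2^{-b}\le\varepsilon^2$. Let $\Pi$ be the conditional expectation given the first $b$ binary digits of every coordinate. We expand functions of these digits in the Walsh characters $\chi_S$, where $S$ is a set of digits. A character is *low* if it involves at most $\ell$ coordinates, and *high* otherwise. It *lies in* $U\subseteq[d]$ if all its coordinates belong to $U$.

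Constants $C$ do not depend on $\delta$, whereas $O(\cdot)$ may. Put
$$\kappa=\tfrac1{20}\min\{\ell,\lfloor\ell\rfloor+1-\ell\},$$
and assume $\varepsilon\le\kappa$.

Let $f$ be as in the lemma. The Walsh coefficients of $\Pi f$ have $\ell_1$-norm $O(M)$. A polynomial of degree $k$ in independent signs satisfies $\|\cdot\|_2\le e^k\|\cdot\|_1$ (O'Donnell, 2014, Chapter 9). Lemma 2 therefore gives $\|\Pi f\|_2=O(1)$.

**Duality.** On functions of the digits of $J$ coordinates, consider the seminorm
$$\inf\Big\{\sum_U\sqrt{(|U|-\ell)_+}\,\|\varphi_U\|_2:\ \varphi=\sum_U\varphi_U,\ \ \varphi_U\text{ depends only on }x_U\Big\}.$$
Its dual unit ball consists of the functions $c$ of these digits that satisfy the constraints in (1). By the Hahn–Banach theorem, the seminorm of $\Pi h$ is at most $w$ for every tree $h$. Projecting onto high characters and summing over trees, we can write the high part of $\Pi f$ as
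$$\sum_{\ell<|U|\le J}f_U,\qquad\text{with}\qquad\sum_U\sqrt{|U|-\ell}\,\|f_U\|_2\le w\,\mathrm{wt}(f).\tag{5}$$
Here $f_U$ uses only high characters that lie in $U$.

**Correlations with the noise.** Define
$$G_S=\frac{\sum_i\xi_i\chi_S(x_i)}{\sigma\sqrt{2n\log d}},\qquad Q(U)=\sum_{S\text{ high, lying in }U}G_S^2 .$$
Thus $P_n\xi\chi_S=\sigma^2G_S/(wM)$. The variables $\xi\chi_S/\sigma$ are bounded, centered, and orthonormal. Bernstein's inequality and a net of the unit sphere give, for bounded $|U|$ and fixed $u$,
$$\Pr(Q(U)\ge u)\le d^{-u+o(1)}.\tag{6}$$

Call $U$ *bad* if $\ell<|U|\le J$ and $Q(U)>|U|-\ell+\varepsilon$. By (6) and Markov's inequality, whp:

- (a) there are at most $d^{\ell-\varepsilon/2}$ bad sets, and $Q(U)=O(1)$ for all $|U|\le J$;
- (b) at most $d^{2\ell-11\kappa}$ sets $V$ with $|V|\le4J$ satisfy $Q(V)\ge|V|-2\ell+12\kappa$.

Call a character *typical* if it is high and lies in no bad set. Let $Q'$ and $f'_U$ be the restrictions of $Q$ and $f_U$ to typical characters. Then $Q'(U)\le(|U|-\ell)_++\varepsilon$ for all $|U|\le J$. Call $U$ *good* if $\ell<|U|\le J$ and $Q'(U)\ge|U|-\ell-\kappa$.

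**Almost all weight lies on good sets.** Since $f$ fits and $\xi_iy_i>0$, we have $P_n\xi f\ge P_n\xi y=\sigma^2+o_P(1)$. Three parts of $f$ contribute little to $P_n\xi f$.

- Every tree has $\|h-\Pi h\|_2^2\le C\varepsilon^2$. Bernstein's inequality over all grid trees gives $|P_n\xi(f-\Pi f)|\le C\varepsilon$ whp.
- There are $O(n)$ low characters. Those with $|P_n\xi\chi_S|\le(\log d)^{1/4}/\sqrt n$ contribute $o(1)$, by the $\ell_1$ bound. For the others, $\sum_S(P_n\xi\chi_S)^2=o_P(1)$ by sub-Gaussian tails, so they contribute $o_P(1)$ by Cauchy–Schwarz.
- High characters lying in bad sets contribute $o(1)$, by (a) and Cauchy–Schwarz.

Consequently,
$$\sum_U\|f_U\|_2\sqrt{Q'(U)}\ge(1-C\varepsilon)wM.$$
The ratio $\sqrt{Q'(U)/(|U|-\ell)}$ is always at most $1+C\varepsilon$, and it is at most $1-c$ unless $U$ is good. Comparing with (5) yields
$$\mathrm{wt}(f)\ge(1-C\varepsilon)M,\qquad\sum_{U\text{ not good}}\|f_U\|_2\le C\varepsilon M.\tag{7}$$

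**Good sets contain few rectangles.** A *rectangle* is a quadruple of characters
$$(A\sqcup B,\ A\sqcup B',\ A'\sqcup B,\ A'\sqcup B'),$$
where $A,A',B,B'$ are nonempty sets of digits. Suppose that its four characters are high and lie in good sets $U_1,\dots,U_4$. Let $V=\bigcup_kU_k$ and $O_k=U_k\cap\bigcup_{j<k}U_j$. Since $|V|=\sum_k(|U_k|-|O_k|)$,
$$Q(V)\ge\sum_k\big(Q'(U_k)-Q'(O_k)\big)\ge|V|-\sum_k(\ell-|O_k|)_+-8\kappa .$$

The set $O_2$ contains the coordinates of $A$, and $O_3$ contains those of $B$. Hence $|O_2|,|O_3|\ge1$ and $|O_2|+|O_3|\ge\lfloor\ell\rfloor+1$. By the definition of $\kappa$,
$$(\ell-|O_2|)_++(\ell-|O_3|)_+\le\ell-20\kappa .$$
Also $O_1=\emptyset$ and $|O_4|>\ell$. Thus $Q(V)\ge|V|-2\ell+12\kappa$. Each $V$ contains $O(1)$ rectangles, so by (b) there are $O(d^{2\ell-11\kappa})$ such rectangles in total.

Define
$$\mathrm{rect}(z)=\sum_Sz_S^4+\sum_{\text{rectangles}}|z_{S_1}z_{S_2}z_{S_3}z_{S_4}|,$$
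where $z_S$ are the Walsh coefficients of $z$. If $\|z\|_2=O(1)$, if $z$ uses only high characters lying in good sets, and if all $|z_S|\le d^\kappa/\sqrt n$, the count gives
$$\mathrm{rect}(z)\le d^{-\kappa}\quad\text{for large }d.\tag{8}$$

**Sampling.** We use Maurey's method: the average of $K$ independent copies of a random function $\varphi$ approximates $\mathbb E\varphi$ with mean squared error at most $\mathbb E\|\varphi\|^2/K$. We apply it in $L^2(P)$ and $L^2(P_n)$ simultaneously. All our dictionaries consist of polynomially many bounded functions, so whp their squared norms in the two spaces differ by $o(1)$. Markov's inequality then selects one realization that meets all stated bounds up to constant factors.

First, round the coefficients of each normalized $f'_U$ to a sufficiently fine fixed lattice, at random and without bias. By (5), we can write
$$\sum_Uf'_U=(1+\varepsilon)wM\ \mathbb E\frac{\varphi}{\sqrt{|U|-\ell}}$$
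for a random pair $(U,\varphi)$. Here $\varphi$ is zero or a lattice combination of typical characters lying in $U$, and $\|\varphi\|_2\le1+\varepsilon$. Average $K=\lceil M^2/\delta^2\rceil$ copies. By (7), some realization $\tilde u$ has error at most $C\delta$ and uses at most $C\varepsilon K$ sets that are not good. Note that $\|\tilde u\|_2=O(1)$.

Obtain $z$ from $\tilde u$ by deleting all characters that lie in one of those sets, and all characters whose coefficient exceeds $d^\kappa/\sqrt n$ in absolute value. There are $O(nd^{-2\kappa})$ characters of the second kind. The function $z$ satisfies (8).

Next, consider $\Pi f-\sum_Uf'_U+\tilde u-z$. Its Walsh $\ell_1$-norm is $O(M)$. Each of its characters is low or lies in one of $C\varepsilon K+o(K)$ sets of size at most $J$. There are at most $e^{C\varepsilon K\log d}\le e^{C\delta^2n}$ choices of these sets. Given the sets, only $O(n)$ characters are available. Sampling $O(M^2)=o(n)$ signed characters achieves error $\delta$, and the number of resulting multisets is $e^{o(n)}$.

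Finally, sample $\lceil\varepsilon K\rceil$ functions $h-\Pi h$ to approximate $f-\Pi f$ within $C\delta$. This has at most $e^{C\delta^2n}$ outcomes. Let $g$ be the sum of the last two approximations. Allowing the zero function in each dictionary fixes all normalizations in advance, so $g$ belongs to a deterministic family $\mathcal G_n$ with $\log|\mathcal G_n|\le C\delta^2n$.

**The family $\mathcal Z_n$.** Consider all $K$-term averages of the above form, over arbitrary sets $U$ and high characters, and all functions obtained from them by deleting characters. Let $\mathcal Z_n$ contain those that satisfy (8) and our bound $\|z\|_2=O(1)$. This family is deterministic, and $\log|\mathcal Z_n|=O(K\log d)=O(n)$.

For the second assumption of Theorem 3, we use the central limit theorem for homogeneous sums (Peccati & Tudor, 2005; Nourdin et al., 2010). It concerns finitely many homogeneous multilinear polynomials of fixed positive degrees in independent signs, with convergent covariance matrix. They converge jointly to the corresponding Gaussian law if, for each polynomial, the maximal influence and the norms of all nontrivial self-contractions tend to zero.

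For a homogeneous part of $z$, a squared contraction norm is a constant times
$$\sum_{B,B'}\Big(\sum_Az_{A\sqcup B}z_{A\sqcup B'}\Big)^2=O(\mathrm{rect}(z)),$$
where $|A|$ and $|B|=|B'|$ are fixed and positive. Squared influences are also $O(\mathrm{rect}(z))$: take $A=A'$ to be a single digit, or use $\sum_S z_S^4$ in degree one. So (8) gives the second assumption.

For the third assumption, note that (6), and hence (a), also hold with $\zeta(\chi_S)/\sqrt{2\log d}$ in place of $G_S$. Every $z\in\mathcal Z_n$ has a representation as in (5), with right side $(1+\varepsilon)^2wM$. Treating bad sets by Cauchy–Schwarz, we obtain whp
$$\max_z|\zeta(z)|\le(1+C\varepsilon)wM\sqrt{2\log d}+o(\sqrt n)\le(1+C\varepsilon)\sigma\sqrt n.\qquad\square$$

## C Shallow trees

A *grid function* on $[0,1]^q$ is constant on the dyadic cubes of side $2^{-D}$. Averaging over these cubes maps $s\mathcal B$ into itself. For $s\le n^2$, it moves each element by $o(1)$ in $L^2$.

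Expand a grid function in $s\mathcal B$ in tensor Haar functions with values in $\{0,\pm1\}$. There are $(D+1)^q$ shapes. Within one shape, the supports are disjoint and the absolute coefficients sum to at most $s$. Indeed, this holds with $s=1$ for an interval, hence for a box.

Rounding all coefficients to adjacent multiples of $v$ changes the function by at most $(D+1)^qv$ everywhere. If we round toward zero, the result is $v$ times a sum of at most $(D+1)^qs/v$ signed Haar functions. If we round at random without bias, this bound holds in expectation. Naming one Haar function takes $O(D)$ bits. For every $u>0$, we obtain:

- **(R1)** The grid functions in $s\mathcal B$ split into at most $e^{s/u}$ classes of sup-norm diameter $\Lambda u$. In particular, $E(s)\le\Lambda s$ for $1\le s\le n^2$.
- **(R2)** Each of them is the mean of a random function that lies within sup-distance $u$ and has a prefix-free description of expected length at most $\Lambda(1+s/u)$.

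### C.1 Proof of Lemma 4

Fix a large integer $k$. Every interval is a disjoint union of at most two dyadic intervals of each level $0,\dots,k$, and at most two *end pieces*, each inside one interval of level $k$. Taking products, every box splits into pieces of $(k+2)^q$ types, with at most $2^q$ pieces of each type.

Split $\varphi\in s\mathcal B$ accordingly, for $s\ge2^{qk}$. It suffices to cover each part at diameter $\delta=(k+3)^{-q}$.

The types without an end piece together give a function bounded by $s$, in a space of dimension $2^{qk}$. This part costs entropy $O_k(\log s)$.

Any other type corresponds to a partition of the cube into $K$ congruent cells, with $2^k\le K\le2^{qk}$. After rescaling, its restriction to cell $j$ lies in $s_j\mathcal B$, for integers $s_j\ge1$ with $\sum_js_j\le S:=2^{q+1}s$. Specifying the $s_j$ costs $O_k(\log s)$.

Cover cell $j$ at diameter $\tau_j=\delta(Ks_j/S)^{1/3}$. By concavity,
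$$\frac1K\sum_j\tau_j^2\le\delta^2,\qquad\sum_j\frac{s_j}{\tau_j}\le\frac S\delta,\qquad\text{and also}\qquad\max_j\frac{s_j}{\tau_j}\le\frac{S}{\delta\,2^{k/3}}.$$
Summing $E(s_j/\tau_j)$ over cells and types gives
$$E(s)\le Ck^{2q}\,s\;e\big(Ck^q2^{-k/3}s\big)\qquad\text{for }s\ge s_1(k).$$
For large $k$ and $\lambda_0=2^{k/4}$, this implies $e(\lambda_0s)\le\max\{\sqrt{\lambda_0}\,e(s),\,e(s_1)\}$. Iterating proves the lemma. $\square$

### C.2 Proof of Lemma 5

**A packing.** Choose $s_0\in[1,\bar s]$ with $E(s_0)\ge s_0e(\bar s)/2$. A maximal $\frac12$-separated subset of $s_0\mathcal B$ has at least $e^{E(s_0)}$ elements. Replace them by their grid averages.

We can cover $s_0\mathcal B$ by at most $e^{E(s_0)/4}$ sets of $L^2$-diameter $16$. This is trivial if $s_0<8$, and otherwise follows from $E(s_0/8)\le s_0e(\bar s)/8$. By (R1), at most $e^{E(s_0)/4}$ classes of sup-norm diameter $\Lambda$ also suffice. Keep the most populated cell of the common refinement and subtract one of its elements. We obtain a $\frac13$-separated set $\Phi\subset2s_0\mathcal B$ with
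$$\log|\Phi|\ge E(s_0)/2,\qquad\|\varphi\|_2\le16,\qquad\|\varphi\|_\infty\le\Lambda\quad(\varphi\in\Phi).$$

Consider a block of $d'$ coordinates with $d/\Lambda\le d'\le d$. Let $p=\binom{d'}q$ and $H=Kn/p$, where $K$ is a large constant. Note that $E(s_0)\le\bar se(\bar s)\le CH$.

By the Gilbert–Varshamov bound, there are $\lceil e^H\rceil$ words over $\Phi$, of a common length $T\le CH/E(s_0)$, with pairwise Hamming distance at least $T/8$. Turn each word into a function $\varphi$ by placing its letters on $T$ equal slabs of the first coordinate. Then replace $\varphi$ by
$$x\mapsto\varphi(|2x_1-1|,\dots,|2x_q-1|)\prod_{j\le q}\operatorname{sign}(2x_j-1).$$
The resulting family $\Psi$ is $c$-separated, bounded by $C$ in $L^2$, and bounded by $\Lambda$ uniformly, with $c,C$ independent of $K$. Its elements have mean zero in each coordinate separately. A box indicator is an ensemble of bounded weight, so each element of $\Psi$ is an ensemble of weight at most $CTs_0\le CH/e(\bar s)$.

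**One round.** Let $r\in\mathbb R^n\setminus\{0\}$ be independent of the block, with $\|r\|_\infty\le3d^{1/4}\|r\|/\sqrt n$. For a $q$-subset $A$ of the block, put $X_\varphi=\sum_ir_i\varphi(x_{i,A})$.

We use Sudakov minoration for Bernoulli processes (Talagrand, 2014, Chapter 5). If $m$ vectors are $a$-separated in $\ell_2$ and bounded by $a'$ in $\ell_\infty$, their expected maximal inner product with a random sign vector is at least $c\min\{a\sqrt{\log m},\,a^2/a'\}$.

By Hoeffding's inequality, the vectors $(r_i\varphi(x_{i,A}))_i$ are $c\|r\|$-separated, except with probability $|\Psi|^2\exp(-n/(\Lambda\sqrt d))$. This probability tends to zero because $H\le\Lambda n/d$. The sign factors in $\Psi$ provide independent signs, so
$$\mathbb E\max_\varphi X_\varphi\ge c\|r\|\sqrt H.$$

Let $\langle\cdot\rangle$ be the average over $\Psi$ with weights proportional to $e^{\beta X_\varphi}$, where $\beta=C_0\sqrt H/\|r\|$. We have $\langle X\rangle\ge\max_\varphi X_\varphi-\log|\Psi|/\beta$. For a large constant $C_0$, this gives $\mathbb E\langle X\rangle\ge c\|r\|\sqrt H$.

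Let $\langle\cdot\rangle_i$ be the same average with sample $i$ omitted. Interpolating the coefficient of that sample gives
$$\langle\varphi(x_{i,A})\rangle=\langle\varphi(x_{i,A})\rangle_i+\beta r_iV_{A,i},\tag{9}$$
where $V_{A,i}\in[0,\Lambda]$ is an average of variances of $\varphi(x_{i,A})$ under the interpolating weights.

Since $\beta\|r\|_\infty\Lambda=o(1)$, all these weights, and hence the variances, agree up to factors $1+o(1)$. Moreover, $x_i$ is independent of $\langle\cdot\rangle_i$. Uniformly in $i$, it follows that
$$\mathbb EV_{A,i}=(1+o(1))v,\qquad v=\mathbb E\big\langle\|\varphi-\langle\varphi\rangle\|_2^2\big\rangle .$$
The first term on the right of (9) is centered. Thus $\mathbb E\langle X\rangle=(1+o(1))\beta v\|r\|^2$, which shows $v\ge c$.

Now set $F=(p\beta v)^{-1}\sum_A\langle\varphi(x_A)\rangle$. Its weight is at most $C\|r\|\sqrt H/e(\bar s)$. We control the two terms of (9) after summing over $A$.

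- For the second term, McDiarmid's inequality over the $d'$ data columns gives $\mathbb E\max_i|p^{-1}\sum_AV_{A,i}-v|=o(1)$.
- The first term depends only on the columns in $A$ and is centered in each $x_{ij}$, $j\in A$. These terms are therefore orthogonal, and their sum has second moment at most $Cp$. In its $2k$-th moment, only products in which every coordinate occurs at least twice survive. That moment is hence at most $C_k(p\Lambda)^k$.

Define $\rho(r)=\max\{\|r\|/\sqrt n,\ d^{-1/4}\|r\|_\infty\}$. Taking $k$ large to bound the maximum over $i$, we find that the residual $r_i'=r_i-F(x_i)$ satisfies
$$\mathbb E\rho(r')\le(C/\sqrt K+o(1))\,\rho(r).$$

An arbitrary nonzero $r$ is the difference of $r+2\rho(r)\mathbf 1$ and $2\rho(r)\mathbf 1$. Both vectors meet our assumption on the sup-norm, and we apply the construction to each. For large $K$, one round thus achieves
$$\mathbb E\rho(r')\le\tfrac12\rho(r)\qquad\text{at weight at most}\qquad C\rho(r)\,n\,(d')^{-q/2}/e(\bar s).$$

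**Iteration.** Start from $r=y$. In round $k\le\lceil\log_2d\rceil$, use a fresh block of $\lfloor d/(4k^2)\rfloor$ coordinates not used by $h^\star$. The final residual has $\|r\|_\infty=o_P(1)$, so twice the accumulated ensemble fits whp. Its expected weight is at most
$$C\sum_k2^{-k}k^q\,\frac{nd^{-q/2}}{e(\bar s)}\le Cd^{q/2}\bar s.\qquad\square$$

### C.3 Proof of Lemma 6

Constants may now depend on $C_1$, but not on the small fixed parameter $\tau\in(0,1)$. We build a random approximation of $f$ with description length of order $n\tau^{-3/2}$ and error tails of order $e^{-c/\tau^2}$.

**An unbiased description.** Each leaf of a tree is a box in at most $q$ coordinates. So $f=\sum_Af_A$, summed over the $q$-subsets $A$, with grid functions $f_A\in m_Ad^{-q/2}\bar s\,\mathcal B$. Here the $m_A\ge1$ are integers with $\sum_Am_A\le Cd^q$. Set
$$\tau_A=\tau d^{-q/2}m_A^{1/3},\qquad\text{so that}\qquad\sum_A\tau_A^2\le C\tau^2,\qquad\max_A\tau_A\le Cd^{-q/6}.$$
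The function $\varphi=f_A/\tau_A$ lies in $s_A\mathcal B$, where $s_A=\bar sm_A^{2/3}/\tau$. By Lemma 4,
$$E(2^ks_A)+2^ks_A\le C\,2^{3k/2}\,m_A\tau^{-3/2}\,n/d^q.\tag{10}$$

Let $2^{k_*}$ be of the order of a sufficiently large power of $\log n$. For $0\le k<k_*$, refine an optimal $L^2$-cover using (R1). This gives an approximation $\pi_k$ with
$$\|\pi_k-\varphi\|_2\le2^{-k},\qquad\|\pi_k-\varphi\|_\infty\le\Lambda2^{-k}.$$
It belongs to a deterministic family whose log-cardinality is bounded by (10). Let $\pi_{k_*}$ be the random function from (R2) with $u=2^{-k_*}$. By the choice of $k_*$, its expected description length is also bounded by the right side of (10).

Following the randomized multilevel idea of Rhee & Glynn (2015), take independent Bernoulli variables $\omega_k$ with means $p_k=2^{-7k/4}$, and define
$$\tilde f_A=\tau_A\Big(\pi_0+\sum_{k=1}^{k_*}\frac{\omega_k}{p_k}(\pi_k-\pi_{k-1})\Big).$$
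Use independent randomness for different $A$, and let $\tilde f=\sum_A\tilde f_A$. Then $\mathbb E\tilde f_A=f_A$ and $\|\tilde f_A-f_A\|_\infty\le\Lambda\tau_A=o(1)$.

To describe $\tilde f_A$, list $m_A$, $\pi_0$, and the triples $(k,\pi_k,\pi_{k-1})$ with $\omega_k=1$. Since $\sum_kp_k2^{3k/2}<\infty$, the expected total length over all $A$ is at most $Cn\tau^{-3/2}$.

**Variance on the training set.** Let $v(x)=\operatorname{Var}\tilde f(x)$. By the choice of $k_*$,
$$v(x)\le\sum_A\tau_A^2\Big(1+\sum_{1\le k<k_*}(\pi_k-\pi_{k-1})^2(x)/p_k\Big).$$
By (R1), the families of possible $\pi_k$ also have log-cardinality at most $\Lambda s_A\le\Lambda nd^{-q/3}$. Hoeffding's inequality therefore gives, whp, $P_n(\pi_k-\pi_{k-1})^2\le C4^{-k}$ simultaneously for all choices. Hence $P_nv\le C\tau^2$, and there is a constant $C_2$ with $P_n(v>C_2\tau^2)\le\eta/4$.

**A set that captures the flipped labels.** Take an independent copy $\tilde f'$, and define
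$$\hat v=\tfrac12\sum_A(\tilde f_A-\tilde f'_A)^2,\qquad\mathcal E=\{x:\ h^\star(x)\tilde f(x)\le-\tfrac12,\ \ \hat v(x)\le2C_2\tau^2\}.$$
The set $\mathcal E$ is determined by the two descriptions. For each $x$, the variable $\hat v(x)$ has mean $v(x)$ and variance $o(1)\,v(x)$.

A flipped training point has $h^\star f\le-1$. If it also has $v\le C_2\tau^2$, then by Chebyshev's inequality it belongs to $\mathcal E$ with probability at least $3/4$, provided $\tau$ is small. Whp the fraction of flipped points is $\eta+o(1)$, so $\mathbb EP_n(\mathcal E)\ge\eta/2$.

Now take any $x$ with $h^\star(x)f(x)>-1/4$. If $v(x)>4C_2\tau^2$, then $\Pr(x\in\mathcal E)=o(1)$ by Chebyshev's inequality for $\hat v$. Otherwise, Bernstein's inequality for $\tilde f$ gives $\Pr(x\in\mathcal E)\le e^{-c/\tau^2}$ for large $n$. Thus
$$\mathbb EP(\mathcal E)\le\mu:=P(h^\star f\le-1/4)+e^{-c/\tau^2}+o(1).$$

We have $P_n(\mathcal E)\ge\eta/4$ with probability at least $\eta/4$. By Markov's inequality, some realization therefore satisfies all three bounds
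$$P_n(\mathcal E)\ge\eta/4,\qquad P(\mathcal E)\le16\mu/\eta,\qquad\text{description length}\le Cn\tau^{-3/2}.$$

**Counting.** A fixed set $\mathcal E$ has $P_n(\mathcal E)\ge\eta/4$ with probability at most $2^nP(\mathcal E)^{\eta n/4}$. Take a union bound over all descriptions of the above length. Whp, every described set with $P_n(\mathcal E)\ge\eta/4$ has $P(\mathcal E)\ge e^{-C\tau^{-3/2}}$. Therefore
$$P(h^\star f\le-1/4)\ge\frac\eta{16}e^{-C\tau^{-3/2}}-e^{-c/\tau^2}-o(1).$$
For a small fixed $\tau$, the right side is bounded below by a positive constant. $\square$

## D Proof of Corollary 1

Margin guarantees for AdaBoost with shrinkage are known (Telgarsky, 2013). We include the short argument that we need.

Whp no single tree classifies all samples correctly, so $r_t<1$. Averaging over a maximum-margin ensemble shows $r_t\ge\gamma_n$. Let $a_t=\operatorname{artanh}r_t$. In round $t$, the logarithm of the loss $\sum_ie^{-y_if(x_i)}$ changes by
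$$\log\big(\cosh(\nu a_t)-r_t\sinh(\nu a_t)\big)=-\int_{(1-\nu)a_t}^{a_t}\tanh u\,du\le-(1-\nu/2)\,r_t\,\nu a_t,$$
where we used $\tanh u\ge r_tu/a_t$ on $[0,a_t]$. Summing over the rounds gives
$$\min_iy_if_T(x_i)\ge(1-\nu/2)\,\gamma_n\,\mathrm{wt}(f_T)-\log n .$$
Since $\mathrm{wt}(f_T)\ge T\nu\gamma_n$, every $T\ge T_0$ has $\mathrm{mar}(f_T)\ge(1-3\nu/4)\gamma_n>0$. The corollary follows from Theorem 1, and from Theorem 2 with $\theta=1/4$. $\square$
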